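# Limits of Near-Optimality for MICE on Fine Grids: A Confinement Example and a Sharp log log N Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The MICE algorithm of Beck and Guillas chooses the runs of a computer experiment by maximizing a ratio of two predictive variances. Its existing analysis suggests that refining the candidate grid makes it near-optimal for mutual information. We determine how much of this can be true for a zero-mean stationary Gaussian process on $[0,1]^p$, with positive nuggets and a regular grid of $N$ points. For $p\ge2$ and any two nuggets, we construct an analytic correlation function and a design size for which MICE stays inside a small central cube on all sufficiently fine grids. It then collects an arbitrarily small fraction of the optimal mutual information. Conversely, for every known continuous correlation function and a fixed smoothing nugget, MICE attains a fraction $1-\eta$ of the optimum, up to a discretization term and $\frac{p-1}{2}\log\log N+O_{p,\eta}(1)$ nats per design point. No smaller coefficient works for all $\eta>0$. For product correlation functions the $\log\log N$ term is absent. The guarantee rests on a pointwise lower bound for ridge leverage scores that is uniform over stationary kernels.

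## 1 Introduction

When a simulator is expensive, its runs are often chosen one at a time with the help of a Gaussian process (GP) emulator. The simplest rule, known as ALM, selects the input with the largest predictive variance. It tends to favor the boundary of the design space [3, 10]. Caselton and Zidek [6] proposed to maximize the mutual information between the selected and unselected points instead. Krause, Singh and Guestrin [10] proved that greedy maximization attains a fraction $1-1/e$ of the optimum, up to an error that vanishes as the grid is refined.

Beck and Guillas [4] adapted this approach to computer experiments. Their algorithm, MICE, divides the predictive variance given the design by the predictive variance given the other candidates. The first variance uses a nugget $\tau^2$ and the second a smoothing nugget $\tau_s^2$. For unit process variance, their near-optimality theorem gives

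$$
MI(D_M)\ge\Big(1-\frac1e\Big)\Big(OPT-M\varepsilon-\frac{2\alpha^2}{\tau^2}M^4(1+M^{3/2})^2-M^{7/2}\frac{|\tau_s^2-\tau^2|}{\tau_s^2}\Big) \tag{1}
$$

on a suitably fine grid. Here $M$ is the design size and $\alpha$ bounds the error in the correlation function. They also show that the denominator is close to a constant on a dense grid, and infer that MICE then acts like ALM. That closeness is additive, however, and the denominator itself tends to zero. What matters to the algorithm is its *relative* variation.

The denominator is a simple function of a ridge leverage score [1]. Pauwels, Bach and Vert [12] found the asymptotics of these scores for a class of kernels that includes the Matérn family. Avron et al. [2] proved *upper* bounds on an interval that hold for every stationary kernel; see also [8]. MICE is attracted to small denominators, so its analysis needs *lower* bounds. We know of none comparable to those below.

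We show that every leverage score is at least a constant times $(\log N)^{1-p}$ times the average score, and that this exponent is optimal. This gives a replacement for (1), with factor $1-\eta$ and a loss of $\frac{p-1}{2}\log\log N+O(1)$ per point. An explicit example shows that the loss is real. In dimension two or more, no constant fraction of the optimum is guaranteed as the grid is refined, even when $\alpha=0$ and $\tau_s=\tau$.

Section 2 fixes the model and the algorithm. Section 3 gives the guarantee, and Section 4 the example. Section 5 concludes, and the appendix contains the proofs.

## 2 Gaussian process modeling and the MICE criterion

Let $Y$ be a stationary GP on $\mathbb R^p$ with unit variance and continuous correlation function

$$K(u)=\int e^{i\xi\cdot u}\,d\mu(\xi).$$

The mean is known to be zero, as in the proof of (1) in [4]. The candidates form the grid $G=\{(i-\frac12)/n:1\le i\le n\}^p$, of size $N=n^p$. We write $K_A$ for the correlation matrix on a finite set $A$. We call $K$ a *product* if it is a product of one-dimensional correlation functions of the coordinates. Logarithms are natural.

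### 2.1 Predictive variance with a nugget

Let $k_A(x)=(K(x-u))_{u\in A}$. Following [4], a nugget $\lambda>0$ is added to the diagonal of $K_A$ only:

$$
s_A^2(x;\lambda)=1-k_A(x)^T(K_A+\lambda I)^{-1}k_A(x)
=\min_{a\in\mathbb R^A}\Big\{\operatorname{Var}\Big(Y(x)-\sum_{u\in A}a_uY(u)\Big)+\lambda|a|^2\Big\}. \tag{2}
$$

This is at most one, and it decreases as $A$ grows. Suppose $f(u)=\int e^{i\xi\cdot u}\Psi(\xi)\,d\mu(\xi)$ with $0\ne\Psi\in L^2(\mu)$. Apply Cauchy–Schwarz to

$$f(0)=\int\Big(1-\sum_u a_ue^{i\xi\cdot(u-x)}\Big)\Psi\,d\mu+\sum_u a_uf(u-x)$$

to obtain

$$
s_A^2(x;\lambda)\ge\frac{|f(0)|^2}{\|\Psi\|_{L^2(\mu)}^2+\lambda^{-1}\sum_{u\in A}|f(u-x)|^2}. \tag{3}
$$

The choice $\Psi=1$ gives $s_A^2(x;\lambda)\ge(1+|A|/\lambda)^{-1}$.

For $x\in A$, the *ridge leverage score* $\ell_A(x;\lambda)$ is the corresponding diagonal entry of $K_A(K_A+\lambda I)^{-1}$. The trace of this matrix is denoted by $d_A(\lambda)$. It increases with $A$, by eigenvalue interlacing. Block inversion gives

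$$
\ell_A(x;\lambda)=\frac{s_A^2(x;\lambda)}{\lambda}=\frac{w}{w+\lambda},\qquad w=s^2_{A\setminus\{x\}}(x;\lambda). \tag{4}
$$

### 2.2 Mutual information

Let $Z$ be $Y$ plus independent $N(0,\tau^2)$ noise at each point, so that $Z_G$ has covariance $K_G+\tau^2I$. For $S\subset G$, put

$$MI(S)=I(Z_S;Z_{G\setminus S}),\qquad F(S)=I(Z_S;Y)=\tfrac12\log\det(I+\tau^{-2}K_S),$$

and let $OPT=\max_{|S|=M}MI(S)$. The two objectives agree asymptotically on fine grids. If $|S|=M\le\sqrt N/2$, then

$$
0\le F(S)-MI(S)\le M\varepsilon_n,\qquad
\varepsilon_n=N^{-1/2}+\tau^{-2}\sup_{|u|_\infty\le n^{-1/2}}(1-K(u)). \tag{5}
$$

Indeed, the difference is $I(Z_S;Y\mid Z_{G\setminus S})$, which is at most $\sum_{x\in S}s^2_{G\setminus S}(x;\tau^2)/(2\tau^2)$. Each $x\in S$ has at least $\sqrt N/2$ points of $G\setminus S$ within sup-distance $n^{-1/2}$. Giving them equal weights in (2) proves (5).

### 2.3 MICE algorithm

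Starting from $D_0=\emptyset$, MICE forms $D_{j+1}$ by adding to $D=D_j$ a point

$$
x^*\in\arg\max_{x\in G\setminus D}\frac{s_D^2(x;\tau^2)}{w_D(x)},\qquad w_D(x)=s^2_{G\setminus(D\cup\{x\})}(x;\tau_s^2). \tag{6}
$$

Both nuggets are positive, and ties are broken arbitrarily. When $K$ is estimated, step $j$ evaluates (6) with a continuous stationary correlation function $\hat K_j$ in place of $K$.

## 3 A guarantee for stationary correlation functions

### 3.1 On the size of the denominator

Our first result limits how far a leverage score can fall below the average.

**Theorem 1** *There is a constant $c_p>0$ such that, for every continuous stationary correlation function on $\mathbb R^p$, every $n$, every $\lambda>0$ and every $x\in G$,*

$$\ell_G(x;\lambda)\ge\frac{c_p}{\Delta}\,\frac{d_G(\lambda)}{N},\qquad \Delta=\big(\log(e+N/\lambda)\big)^{p-1}.$$

*For product correlation functions the inequality holds with $\Delta=1$.*

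Thus on an interval, no score is smaller than a universal constant times the average. For fixed $\lambda$ and $p\ge2$, Theorem 3 will show that the general bound is sharp up to a factor of order $(\log\log N)^{p-1}$.

### 3.2 Near-optimality

**Theorem 2** *Let $0<\eta<1$ and $M\le\sqrt N/2$, and suppose $\sup|\hat K_j-K|\le\alpha$ at every step. Put $\Delta=(\log(e+N/\tau_s^2))^{p-1}$, or $\Delta=1$ if every $\hat K_j$ is a product. Then*

$$
MI(D_M)\ge(1-\eta)\,OPT-M\Big\{\tfrac12\log\Delta+\tfrac12\log(1+\tau_s^{-2})+\log\Big(1+\frac{\alpha M}{\tau^2}\Big)+\varepsilon_n+C_{p,\eta}\Big\},
$$

*where $C_{p,\eta}$ depends only on $p$ and $\eta$. The same bound holds for the objective $F$ and its optimum, for all $M\le N$ and without $\varepsilon_n$.*

The experiments in [4] use product Matérn correlations, with $\tau^2=10^{-12}$ and the default $\tau_s^2=1$. For these choices the nugget penalty in (1) has order $M^{7/2}$. In Theorem 2 it has order $M$, uniformly in the grid and the correlation lengths.

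## 4 A confinement example

### 4.1 The correlation function

Let $p\ge2$, $0<\delta\le1/8$ and $b=\frac12-\delta$. For $u\in\mathbb R^p$ we use the coordinates

$$t=u_1/b,\qquad y=(u_2-u_1,\dots,u_p-u_1).$$

Let $\nu$ be the uniform distribution on $[-\frac1{2p},\frac1{2p}]^{p-1}$, and let $\varphi(\zeta)=\arccos(|\zeta|^{2p})\in[\pi/3,\pi/2]$. Define

$$
K_\delta(u)=\frac1{5-4\cos2\pi t}\int\cos\big(t\varphi(\zeta)\big)\cos(\zeta\cdot y)\,d\nu(\zeta). \tag{7}
$$

The first factor equals $\frac13\sum_{l\in\mathbb Z}2^{-|l|}e^{2\pi ilt}$. Hence $K_\delta$ is a real-analytic correlation function. In the coordinates $(t,y)$, its spectral measure is the law of

$$(\omega,\zeta)=(2\pi l\pm\varphi(\zeta),\,\zeta), \tag{8}$$

where $\zeta\sim\nu$, the sign is uniform, and $l$ has probabilities $2^{-|l|}/3$, all independently.

Since $\cos\omega=|\zeta|^{2p}$ on the spectrum, the process satisfies

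$$Y(t+1,y)+Y(t-1,y)=2(-\nabla_y^2)^pY(t,y).$$

Observations near both of the points $x\pm(b,\dots,b)$ therefore help to remove noise at $x$. Both points lie in the unit cube only when $x$ is near its center, so the denominator of MICE is unusually small there. Write $B_\delta=[\frac12-2\delta,\frac12+2\delta]^p$.

**Theorem 3** *Fix $p\ge2$ and $\tau_s>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $(\log N)^{-1/4}\le\delta\le1/8$ and $K=K_\delta$, and let $D\subset G$ with $|D|\le N^{1/4}$. Then some $x_0\in(G\cap B_\delta)\setminus D$ satisfies*

$$
\frac{w_D(x)}{w_D(x_0)}\ge R_N:=c\,\delta^{2p-1}\Big(\frac{\log N}{\log\log N}\Big)^{p-1}\qquad\text{for all }x\in G\setminus(D\cup B_\delta).
$$

*If also $1+|D|/\tau^2<R_N$, then every maximizer in (6) lies in $B_\delta$.*

For fixed $\delta$, $M$ and nuggets, MICE thus places all $M$ points in $B_\delta$ on every sufficiently fine grid.

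### 4.2 Loss of mutual information

**Theorem 4** *Fix $p\ge2$, $\tau_s>0$ and $\epsilon>0$, and let MICE use the true correlation function.*

*(a) For every $\tau>0$ there are $\delta$ and $M$ such that, for $K=K_\delta$ and all sufficiently large $n$,*

$$MI(D_M)\le\epsilon\,OPT\qquad\text{and}\qquad OPT\ge1.$$

*(b) For every $0<\kappa<(p-1)/2$ there are $M$ and sequences $\delta_n,\tau_n$ such that, for $K=K_{\delta_n}$ and $\tau=\tau_n$, we have $\varepsilon_n\to0$ and, for all sufficiently large $n$,*

$$MI(D_M)\le\epsilon\,OPT\qquad\text{and}\qquad OPT\ge\kappa M\log\log N.$$

Part (b) shows that the coefficient $(p-1)/2$ in Theorem 2 is the smallest that works for all $\eta$. Giving up the factor $1-\eta$ does not help. For any $c>0$, any $C$ and any $\kappa<(p-1)/2$, the bound

$$MI(D_M)\ge c\,\big\{OPT-M(\kappa\log\log N+\varepsilon_n+C)\big\}$$

fails on some instances. To see this, apply (b) with a slightly larger $\kappa$ and a small $\epsilon$.

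Part (a), with $\tau=\tau_s$, shows that (1) cannot hold on all sufficiently fine grids, whatever positive constant replaces $1-1/e$. Read literally, the theorem in [4] asserts only that a suitable grid exists. Its proof obtains that grid by refinement, and refinement cannot give the conclusion.

Part (a) also separates MICE from ALM on dense grids. ALM is the greedy algorithm for the monotone submodular function $F$, so by [11] and (5) it attains $(1-1/e)OPT-M\varepsilon_n$.

There is no conflict with [10]. Exact greedy maximization of $MI$ adds $\tau^2$ to both variances in the ratio, which keeps the denominator away from zero.

## 5 Conclusion

For stationary processes on regular grids, the worst-case behavior of MICE depends on the dimension. On an interval, and for product correlations, the loss per point relative to $(1-\eta)OPT$ is bounded on fine grids. For general stationary correlations in dimension $p\ge2$, it can grow like $\log\log N$, with sharp coefficient $(p-1)/2$ as $\eta\to0$.

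The example needs extremely fine grids and is not a product, so it casts no doubt on the numerical results of [4]. We have not optimized constants, and we have not treated an unknown mean or random candidate sets. The gap of order $(\log\log N)^{p-1}$ between Theorems 1 and 3 remains open.

## Appendix. Proofs of theorems

Positive constants $c,C$ may change from line to line. They depend only on $p$ unless stated otherwise.

### Proof of Theorem 1

Put $\Lambda=\log(e+N/\lambda)$, $w=s^2_{G\setminus\{x\}}(x;\lambda)$ and $k=Nw/\lambda$. We first prove

$$d_G(\lambda)\le Ck\Lambda^{p-1}. \tag{9}$$

This implies the general bound. If $\ell_G(x;\lambda)\le1/2$, then $k\le2N\ell_G(x;\lambda)$ by (4). Otherwise $d_G(\lambda)\le N\le2N\ell_G(x;\lambda)$.

**Step 1: reduction to approximation of exponentials.** Let $a$ be the optimal weights for $w$ in (2), and set

$$H(\xi)=\sum_{u\ne x}a_ue^{i\xi\cdot(u-x)},\qquad \mathbf v(\xi)=N^{-1/2}\big(e^{i\xi\cdot(u-x)}\big)_{u\in G}.$$

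Both functions are entire and $2\pi n$-periodic in each variable. We have

$$\int|1-H|^2d\mu\le w,\qquad N|a|^2\le k,\qquad K_G=N\int\mathbf v\mathbf v^*d\mu.$$

The matrix $K_G(K_G+\lambda I)^{-1}$ is bounded above by both $I$ and $K_G/\lambda$. Splitting its trace over a subspace $V\subset\mathbb C^G$ and its orthogonal complement gives

$$d_G(\lambda)\le\dim V+\frac N\lambda\int\operatorname{dist}(\mathbf v(\xi),V)^2\,d\mu(\xi). \tag{10}$$

**Step 2: a covering.** Work on the torus $\mathbb T=(\mathbb R/2\pi n\mathbb Z)^p$ with the sup metric. Define

$$\Phi=\sum_{\beta\in\mathbb N_0^p}4^{-|\beta|}|\partial^\beta H|^2.$$

The frequencies of $H$ lie in $[-1,1]^p$. Hence $\Phi$ is continuous, and Parseval's identity gives $\int_{\mathbb T}\Phi\le Ck$.

Call $\xi_0$ *good* if $\Phi(\xi_0)\le1/4$. The points that are not good have total volume at most $Ck$. If no point is good, then $d_G(\lambda)\le N\le Ck$ and (9) holds. At a good point, Taylor's formula gives

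$$|H(\xi_0+z)|\le\tfrac12e^{2|z|_1},\qquad z\in\mathbb C^p. \tag{11}$$

Let $\Xi=\{\xi\in\mathbb T:|H(\xi)|\ge3/4\}$. For $\xi\in\Xi$, let $r(\xi)$ be the distance to the good set. By (11), $r(\xi)\ge\log(3/2)/(2p)$.

The open balls with centers $\xi$ and radii $r(\xi)$ contain no good points, and they cover the compact set $\Xi$. By the Vitali lemma, there are finitely many disjoint ones whose triples cover $\Xi$. Their radii satisfy $\sum r_i^p\le Ck$. Put $R_i=\max(1,4r_i)$. Then $\Xi$ is covered by closed balls of radii $R_i$ centered at good points, and

$$\sum_iR_i^p\le Ck. \tag{12}$$

**Step 3: a local claim.** Let $\xi_0$ be good and $R\ge1$. We claim that there is a subspace $V$ with $\dim V\le CR^p\Lambda^{p-1}$ such that

$$\operatorname{dist}(\mathbf v(\xi),V)\le\max\{|1-H(\xi)|,e^{-\Lambda}\}\qquad\text{for }|\xi-\xi_0|_\infty\le R. \tag{13}$$

Set $f(z)=1-H(\xi_0+eRz)$ and $E(z)=\mathbf v(\xi_0+eRz)$. On the closed unit polydisc, $|f|\le e^{6pR}$ and $|E|\le e^{3pR}$. Also $|f(0)|\ge1/2$. We need (13) for $|z|_\infty\le1/e$.

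*The case $p=1$.* By Jensen's formula, $f$ has at most $10R$ zeros in $|z|<1/2$. Let $B$ be their Blaschke product for that disc. The function $6R-\log|f/B|$ is nonnegative and harmonic there, and it is at most $7R$ at zero. Harnack's inequality gives $|f|\ge e^{-49R}|B|$ on $|z|\le1/e$.

Let $m=\lceil200R\rceil$. Let $V$ be spanned by the derivatives of $E$ at each zero of $z^mB$, of orders less than the multiplicity of that zero. Then $\dim V\le CR$. For a unit vector $h\perp V$, the function $h^*E(z)$ is divisible by $z^mB$. The maximum principle gives

$$|h^*E(z)|\le e^{3R}|2z|^m|B(z)|\le|f(z)|\qquad(|z|\le1/e),$$

which proves (13).

*The case $p\ge2$.* Let $\mathbf m(z)=(z^\beta)_\beta\in\ell^2(\mathbb N_0^p)$. The Taylor coefficients of $E$ define an operator $A$ with $A\mathbf m(z)=E(z)$. By Parseval's identity, $\|A\|\le e^{3pR}$.

Write $f^4=\sum g_\gamma z^\gamma$ and define $(Th)_\beta=\sum_\gamma g_\gamma h_{\beta+\gamma}$. This is the transpose of multiplication by $f^4$ on the Hardy space of the polydisc. Thus $\|T\|\le e^{24pR}$ and $T\mathbf m(z)=f(z)^4\mathbf m(z)$.

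Fix $t\ge t_0:=6pR$ and $m=\lceil8t\rceil$. Let $U_t$ be the space of sequences supported in $\{0,\dots,m-1\}^p$, and let $P$ be the orthogonal projection onto it. For $|z|_\infty\le1/e$,

$$\|\mathbf m(z)\|\le2^p,\qquad\|\mathbf m(z)-P\mathbf m(z)\|\le2^pe^{-8t}. \tag{14}$$

The space $U_t$ is invariant under $T$, and $T|_{U_t}$ is triangular with diagonal entries $f(0)^4$. Let $W_t$ be spanned by its right singular vectors with singular values below $e^{-t}$. Then

$$16^{-m^p}\le|\det T|_{U_t}|\le e^{-t\dim W_t}\,e^{24pRm^p},$$

so $\dim W_t\le CRt^{p-1}$.

If $|f(z)|\le e^{-t}$, then (14) gives $\|TP\mathbf m(z)\|\le2^{p+1}e^{-4t}$. Hence $\operatorname{dist}(\mathbf m(z),W_t)\le2^{p+2}e^{-3t}$. Both $\|A\|$ and $2^{p+2}$ are at most $e^{t/2}$, so

$$|f(z)|\le e^{-t}\quad\Longrightarrow\quad\operatorname{dist}(E(z),AW_t)\le e^{-2t}. \tag{15}$$

By (14), we also have $\operatorname{dist}(E(z),AU_{t_0})\le e^{-t_0}$ for all $|z|_\infty\le1/e$.

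Let $t_j=2^jt_0$, and let $J\ge0$ be least with $t_J\ge\Lambda$. Take

$$V=AU_{t_0}+\sum_{j<J}AW_{t_j}.$$

Its dimension is at most $CR^p+CR\Lambda^{p-1}$. If $|f(z)|>e^{-t_0}$, the first summand gives (13). If $e^{-t_{j+1}}<|f(z)|\le e^{-t_j}$ with $j<J$, use (15) at $t_j$. In the remaining case, the last summand gives a distance of at most $e^{-t_J}\le e^{-\Lambda}$. This proves the claim.

**Step 4: conclusion.** Let $V$ be the sum of the local spaces over the covering. By (12), $\dim V\le Ck\Lambda^{p-1}$. Outside $\Xi$ we have $\operatorname{dist}(\mathbf v,V)\le1\le4|1-H|$. Therefore (10) gives

$$d_G(\lambda)\le Ck\Lambda^{p-1}+16k+\mathbf 1_{\{\Xi\ne\emptyset\}}.$$

The last term is at most $Ck$ by (12), which proves (9).

For a product correlation, write $K_G=K_1\otimes K'$, and let $(\sigma_j,\psi_j)$ be orthonormal eigenpairs of $K'$. Then

$$\ell_G((x_1,x');\lambda)=\sum_{\sigma_j>0}\psi_j(x')^2\,\ell^{(1)}(x_1;\lambda/\sigma_j),$$

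where $\ell^{(1)}$ is the leverage score of $K_1$. The one-dimensional bound is uniform in the nugget. So $\ell_G$ is at least $c_1$ times its average over the first coordinate. Repeating this in each coordinate gives $\ell_G\ge c_1^pd_G/N$. ∎

### Proof of Theorem 2

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K_G/N$, and put

$$T_j=\sum_{i>j}\sigma_i,\qquad\Gamma=\tfrac12\sum_{j=0}^{M-1}\log(1+T_j/\tau^2).$$

We compare both MICE and the optimum with $\Gamma$. Comparisons with best subspace approximations are familiar from the analysis of weak greedy algorithms [7]. The averaging over translations in Step 2 follows an idea of [2].

**Step 1: a lower bound for MICE.** Let $D=D_j$ and $\lambda=\tau_s^2$. Hats denote quantities computed with $\hat K_j$. By (4), monotonicity and Theorem 1,

$$\hat w_D(x^*)\ge\lambda\hat\ell_G(x^*;\lambda)\ge\frac{c\lambda\hat d_G(\lambda)}{N\Delta},\qquad
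\sum_{x\in G\setminus D}\hat w_D(x)\le(1+\lambda)\hat d_G(\lambda).$$

A maximum of ratios is at least the ratio of the sums. With $Q=C\Delta(1+1/\lambda)\ge1$, this gives

$$\hat s_D^2(x^*;\tau^2)\ge\frac1{QN}\sum_{x\in G\setminus D}\hat s_D^2(x;\tau^2). \tag{16}$$

Put $\beta=1+\alpha M/\tau^2$. On any set of at most $M$ points, each of $K+\tau^2I$ and $\hat K_j+\tau^2I$ is at most $\beta$ times the other in the semidefinite order. The same then holds for their Schur complements $\tau^2+s_D^2$ and $\tau^2+\hat s_D^2$.

Conditioning on $Y_D$ subtracts a matrix of rank at most $j$ from $K_G$. Therefore

$$\sum_{x\in G\setminus D}s_D^2(x;\tau^2)\ge\sum_{x\in G}\operatorname{Var}(Y(x)\mid Y_D)\ge NT_j.$$

Together with (16), these facts give $\tau^2+s_D^2(x^*;\tau^2)\ge(\tau^2+T_j)/(Q\beta^2)$. The increment of $F$ is $\frac12\log(1+s_D^2(x^*;\tau^2)/\tau^2)$, so

$$F(D_M)\ge\Gamma-M\big(\tfrac12\log Q+\log\beta\big). \tag{17}$$

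**Step 2: an upper bound for every design.** Fix $0<\theta<1$. Constants may now depend on $\theta$. Let $q=\lfloor\theta n\rfloor$, and let $G^+$ be the grid extended to $n+q$ points per side. Put

$$\rho=N(\tau^2+T_M)/M,\qquad J(A)=\tfrac12\log\det(I+K_A/\rho).$$

Treating the first $M$ eigenvalues separately gives

$$d_G(\rho)\le2M,\qquad J(G)\le\tfrac12\sum_{i\le M}\log\Big(1+\frac{M\sigma_i}{\tau^2+T_M}\Big)+\frac M2. \tag{18}$$

Successive layers of a rectangular grid contribute nonincreasing increments to $J$, because the process is stationary and conditioning reduces entropy. Applying this along each axis gives $J(G^+)\le(1+\theta)^pJ(G)$. Also, $G^+$ is a union of $2^p$ translates of $G$, so

$$\sum_{x\in G^+}s^2_{G^+}(x;\rho)\le2^p\rho\,d_G(\rho)\le2^{p+1}N(\tau^2+T_M). \tag{19}$$

Let $S\subset G$ with $|S|=M$. There are $(q+1)^p\ge\theta^pN$ shifts $v$ with $G+v\subset G^+$. For each of them, introduce independent observations on $G^+$ with noise variance $\rho$. The chain rule and Hadamard's inequality give

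$$F(S)=F(S+v)\le J(G^+)+\tfrac12\sum_{x\in S}\log\big(1+s^2_{G^+}(x+v;\rho)/\tau^2\big).$$

Average over $v$. By Jensen's inequality and (19), the last term averages to at most $\frac M2\log(1+T_M/\tau^2)+CM$. Combining this with (18),

$$F(S)\le\frac{(1+\theta)^p}2\sum_{i\le M}\log\Big(1+\frac{T_M+M\sigma_i}{\tau^2}\Big)+CM.$$

For $j=\lfloor(1-\theta)i\rfloor$ we have $T_j\ge\theta i\sigma_i$ and $T_j\ge T_M$. So the $i$th logarithm is at most

$$\log\frac{2M}{\theta i}+\log\big(1+T_{\lfloor(1-\theta)i\rfloor}/\tau^2\big).$$

The first terms sum to at most $M\log(2e/\theta)$. The second terms sum to at most $2\Gamma/(1-\theta)$, by comparison with the integral of a nonincreasing function. Thus

$$F(S)\le\frac{(1+\theta)^p}{1-\theta}\,\Gamma+CM.$$

Choose $\theta$ with $(1-\theta)(1+\theta)^{-p}\ge1-\eta$. Then (17) gives the statement for $F$, and (5) gives the statement for $MI$. ∎

### Proof of Theorem 3

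Write $L=\log N$, $q=p-1$ and $\operatorname{sinc}s=(\sin s)/s$. Constants may depend on $p$ and $\tau_s$. All statements for large $n$ are uniform over $L^{-1/4}\le\delta\le1/8$. In the coordinates $(t,y)$, the lattice $n^{-1}\mathbb Z^p$ becomes $(nb)^{-1}\mathbb Z\times n^{-1}\mathbb Z^q$.

**Step 1: a small denominator at the center.** For large $n$, there is a point $x_0\in G\setminus D$ within sup-distance $\delta/4$ of the center. We show that

$$w_D(x_0)\le C\delta^{-p}L/N. \tag{20}$$

Fix a smooth radial function $\chi$ on $\mathbb R^q$, of integral one and supported in $|y|\le1/(4p)$. Its Fourier transform $\hat\chi$ is an entire function of $\sum\zeta_i^2$, and $\hat\chi(0)=1$. Hence

$$A_1(\zeta)=1-(1-\hat\chi(\zeta))^p,\qquad A_2(\zeta)=(1-\hat\chi(\zeta))^p/|\zeta|^{2p}$$

extend to entire functions of exponential type at most $1/4$. Both are $O((1+|\zeta|)^{-2p})$ on $\mathbb R^q$. By the Paley–Wiener theorem, they are transforms of continuous functions supported in $|y|\le1/4$.

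Let $m=2\lceil L\rceil$ and $\Omega=4em/\delta$. Let $U$ be the convolution of $\mathbf 1_{[-2\Omega,2\Omega]}$ with the probability density proportional to $\operatorname{sinc}^m(\delta\omega/(4m))$. Then $0\le U\le1$ and $\int U=4\Omega$. Also, $U$ is the transform of a continuous function supported in $|t|\le\delta/4$.

Since $\int\operatorname{sinc}^m\ge c/m$, the density has mass at most $Ce^{-m}$ outside $[-\Omega,\Omega]$. By (8), $\mu(|\omega|>\Omega)\le Ce^{-m}$ as well. Therefore

$$\int(1-U(\omega))\,d\mu\le CN^{-2}. \tag{21}$$

Define

$$H(\omega,\zeta)=U(\omega)\big[A_1(\delta\zeta)+\delta^{2p}\cos\omega\,A_2(\delta\zeta)\big].$$

The bracket equals one on the spectrum. Everywhere, it is at most $C(1+\delta|\zeta|)^{-2p}$ in modulus. In particular, $\int|H|\le C\delta^{-p}L$.

The function $H$ is the transform of a real continuous function $h(t,y)$. On its support, $|y|\le\delta/4$ and $t$ is within $\delta/4$ of $\{-1,0,1\}$. The corresponding displacements satisfy $|u|_\infty\le b+3\delta/8$, so $x_0+u\in(0,1)^p$.

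Give the grid point $x_0+u$ the weight $a_u=h(t,y)/(bN)$. By Poisson summation,

$$\tilde H(\omega,\zeta):=\sum_ua_ue^{i(\omega t+\zeta\cdot y)}=\sum_{l\in\mathbb Z,\;l'\in\mathbb Z^q}H(\omega+2\pi nbl,\ \zeta+2\pi nl').$$

For large $n$ we have $4\Omega<2\pi nb$, so $\sum_lU(\omega+2\pi nbl)\le1$. We also have $\delta n\ge\sqrt n$. It follows that $|\tilde H|\le C$ everywhere.

On the spectrum, the term with $l=0$ and $l'=0$ equals $U(\omega)$. The other terms with $l'=0$ total at most $C(1-U(\omega))$ in modulus. Those with $l'\ne0$ total at most $C(\delta n)^{-2p}\le C/N$. By (21),

$$\operatorname{Var}\Big(Y(x_0)-\sum_ua_uY(x_0+u)\Big)=\int|1-\tilde H|^2d\mu\le CN^{-2}.$$

Fourier inversion bounds $\max|a_u|$ by $CN^{-1}\int|H|\le C\delta^{-p}L/N$. Parseval's identity and $|\tilde H|\le C$ give the same bound for $\sum a_u^2$.

Finally, delete the weights on $D\cup\{x_0\}$. This changes the standard deviation of the prediction error by at most $CN^{-3/4}\delta^{-p}L=o(N^{-1/2})$. Now (2) gives (20).

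**Step 2: a narrow bump with spectrum in the support of $\nu$.** This step is an instance of superoscillation [5, 9]. Fix a Schwartz function $z(y)=\int e^{i\theta\cdot y}\varpi(\theta)\,d\theta$, where $\varpi$ is a smooth probability density supported in $[-1,1]^q$.

For integers $k\ge2$ and $J\ge6qk$, let $\psi$ be the polynomial of total degree less than $J$ such that

$$\int P\psi\,d\nu=\int P(k\theta)\varpi(\theta)\,d\theta$$

for all polynomials $P$ of total degree less than $J$. Expanding in products of Legendre polynomials gives $\|\psi\|_{L^2(\nu)}\le(Ck)^J$.

Let $g_0(y)=\int e^{i\zeta\cdot y}\psi\,d\nu$. The Taylor series of $g_0(y)$ and $z(ky)$ agree below degree $J$. Bounding the two remainders gives

$$|g_0(y)-z(ky)|\le(Ck)^J/J!\qquad(y\in\mathbb C^q,\ |y|_\infty\le3).$$

Take $J$ to be a sufficiently large constant multiple of $k$. Then $\|\psi\|\le e^{Ck\log k}$. By Cauchy's estimates, all derivatives of $g_0(y)-z(ky)$ of order at most $4p$ are $O(e^{-k})$ on $[-2,2]^q$.

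Now reset $m=\lfloor\delta L/6\rfloor$. Choose $k=\lfloor c_0m/\log m\rfloor$, with $c_0$ small enough that $\|\psi\|\le2^m$. For large $n$,

$$L\ge k\ge c\,\delta L/\log L\ge\delta^{-2}. \tag{22}$$

For $j\in\mathbb Z$, put

$$g_j(y)=\int\frac{\sin((1-j)\varphi(\zeta))}{\sin\varphi(\zeta)}\,e^{i\zeta\cdot y}\psi(\zeta)\,d\nu(\zeta).$$

Then $|g_j|\le2^{m+1}$, and

$$g_1=0,\qquad g_2=-g_0,\qquad g_{-1}=2(-\nabla^2)^pg_0,\qquad g_{-2}=\big(4(-\nabla^2)^{2p}-1\big)g_0.$$

If $|y|\ge\delta/2$, then $k|y|\ge\sqrt k/2$ by (22). Since $z$ is a Schwartz function, on $[-2,2]^q$ we obtain

$$|g_j(y)|\le|z(ky)|+Ck^{-p} \tag{23}$$

whenever $j\in\{0,1,2\}$, and also whenever $j\in\{-1,-2\}$ and $|y|\ge\delta/2$.

**Step 3: large denominators outside $B_\delta$.** Define

$$r(t)=\operatorname{sinc}(Lt)\operatorname{sinc}^m(Lt/m),\qquad f(t,y)=\sum_{j\in\mathbb Z}r(t-j)g_j(y).$$

The transform $\hat r$ is supported in $[-2L,2L]$, and $|\hat r|\le\int|r|\le\pi$. Poisson summation gives

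$$\sum_jr(t-j)e^{\pm ij\varphi}=\sum_l\hat r(2\pi l\pm\varphi)\,e^{i(2\pi l\pm\varphi)t}.$$

So $f$ has the form required in (3). At the spectral point (8), its representing function satisfies $|\Psi|\le C2^{|l|}|\psi(\zeta)|$, and it vanishes for $|l|>L$. Since $m\le L/48$,

$$\|\Psi\|^2_{L^2(\mu)}\le C2^L4^m\le CN^{3/4}. \tag{24}$$

We have $|r(t)|\le(\delta/(6|t|))^m$. Thus the terms of $f$ with $|t-j|\ge\delta/2$ total at most $C(2/3)^m\le L^{-p}$ in modulus. In particular, $f(0,0)=1+o(1)$.

Let $x\in G\setminus B_\delta$. Reflection through the center preserves $G$ and $K$, so we may assume that $x_i<\frac12-2\delta$ for some $i$. Every $u\in G-x$ then satisfies

$$u_i>-b+\delta,\qquad|t|\le8/3,\qquad|y|_\infty\le2.$$

Suppose $|t-j|<\delta/2$. Then $|j|\le2$. If $j<0$, we also have $u_i-bt>3\delta/4$. The difference $u_i-bt$ is zero when $i=1$ and is a coordinate of $y$ otherwise, so $j<0$ forces $|y|\ge\delta/2$. Hence (23) applies in every case, and

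$$|f(t,y)|\le L^{-p}+\sum_{|j|\le2}|\operatorname{sinc}(L(t-j))|\,\big(|z(ky)|+Ck^{-p}\big)\qquad(u\in G-x).$$

Each squared sinc factor sums over the lattice values of $t$ to at most $Cn/L$. The square of the last factor sums over the lattice values of $y\in[-2,2]^q$ to at most $C(n/k)^q$. Therefore

$$\sum_{u\in G-x}|f(u)|^2\le\frac{CN}{Lk^q}.$$

By (3), (22) and (24), for $x\notin D$,

$$w_D(x)\ge w_\emptyset(x)\ge\frac{cLk^q}{N}\ge\frac{c\,\delta^qL}{N}\Big(\frac L{\log L}\Big)^q.$$

Dividing by (20) proves the ratio bound. The numerator in (6) is at most one everywhere, and at least $(1+|D|/\tau^2)^{-1}$ at $x_0$. This gives the last assertion. ∎

### Proof of Theorem 4

Each spectral moment of $K_\delta$ is bounded uniformly in $\delta$. So the Taylor polynomial of $Y$ at the center, of degree less than $k$, has mean-square error at most $C_k\delta^{2k}$ on $B_\delta$. It has at most $k^p$ coefficients.

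For $D\subset B_\delta$ with $|D|=M$, the eigenvalues of $K_D$ after the first $k^p$ therefore sum to at most $C_kM\delta^{2k}$. Every eigenvalue is at most $M$, so

$$MI(D)\le F(D)\le\frac{k^p}2\log\Big(1+\frac M{\tau^2}\Big)+\frac{C_kM\delta^{2k}}{\tau^2}. \tag{25}$$

For comparison, consider the $l$ points of the unit cube with $y=0$ and $t=i/(l+1)$, for $1\le i\le l$. Their correlation matrix does not depend on $\delta$. Its smallest eigenvalue $\gamma_l$ is positive, because $\omega$ in (8) has a density.

**(a)** Fix $l>1/\epsilon$. Let $M\ge64$ be a multiple of $l$, and let $\delta=M^{-1/2}$. As $n\to\infty$, choose $M/l$ distinct grid points converging to each comparison point. By (5),

$$\liminf_{n\to\infty}OPT\ge\frac l2\log\Big(1+\frac{\gamma_lM}{l\tau^2}\Big).$$

By Theorem 3, $D_M\subset B_\delta$ for large $n$. So (25) with $k=1$ gives

$$MI(D_M)\le\tfrac12\log(1+M/\tau^2)+C/\tau^2.$$

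As $M\to\infty$, the lower bound diverges and the ratio of the two bounds tends to $1/l<\epsilon$. A sufficiently large fixed $M$ proves (a).

**(b)** Choose $\kappa'$ with $\kappa<\kappa'<(p-1)/2$. Then choose $0<\gamma\le1/4$ with $(2p-1)\gamma+2\kappa'<p-1$. Fix integers $k\ge\kappa'/\gamma$ and $M>k^p/\epsilon$. With $L=\log N$, put

$$\delta_n=L^{-\gamma},\qquad\tau_n=L^{-\kappa'}.$$

For large $n$ we have $1+M/\tau_n^2<R_N$, so $D_M\subset B_{\delta_n}$ by Theorem 3. Since $\delta_n^{2k}\le\tau_n^2$, (25) gives

$$MI(D_M)\le k^p\kappa'\log L+O(1).$$

The moment bounds show that $K_\delta$ is Lipschitz uniformly in $\delta$. Hence $\varepsilon_n\to0$. For the same reason, when $n$ is large, the grid points nearest the $M$ comparison points have a correlation matrix with smallest eigenvalue at least $\gamma_M/2$. By (5),

$$OPT\ge M\kappa'\log L-O(1).$$

Both assertions follow. ∎
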